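Claude

*Autonomous unpublished manuscript*

*Research article*

# Exact minimax theory for conditional U-statistics through fractional matchings

**Abstract:** Conditional $U$-statistics estimate $r(\tilde{\mathbf x})=\mathbb E[\varphi(Y_1,\dots,Y_m)\mid \tilde{\mathbf X}=\tilde{\mathbf x}]$ by smoothing over all $m$-tuples of a sample with a product of kernels. We determine the best accuracy that can be guaranteed from a class containing $r$ and a bound on the conditional variance of $\varphi$. All lower bounds are for a least favorable $\varphi$. For every sample size, degree and convex symmetric class, the minimax linear risk for a linear functional of $r$ equals that of an ordinary regression on the best fractional matching of the sample. Nonlinear estimators gain at most a factor $5/4$. We deduce the exact asymptotic minimax constant in the uniform norm, for every Hölder smoothness, on the closed simplex or any convex polytope with a continuous positive design density. For smoothness at most one in the maximum norm, the constant is explicit and involves ties between the arguments and the solid angles of the faces. Finally, for $m\ge2$ and pointwise smoothness at most two in the maximum norm, no product weights are asymptotically minimax at interior diagonal points. An estimator built from disjoint tuples of nearest neighbors attains the minimax linear risk there.

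**Keywords:** conditional $U$-statistics; dyadic regression; exact constants; fractional matching; minimax risk; optimal recovery; simplex; uniform convergence

**Mathematics Subject Classification:** 62G08, 62C20, 62G20

## 1. Introduction

The theory of $U$-statistics began with an optimality property. In [14], Halmos showed that averaging a kernel over all tuples of distinct observations gives the best unbiased estimator of its mean. In [15], Hoeffding developed the limit theory. In [24], Stute carried the construction over to regression. Given i.i.d. pairs $(\mathbf X_i,Y_i)$ with $\mathbf X_i\in\mathbb R^d$, he estimated

$$r(\tilde{\mathbf x})=\mathbb E\big[\varphi(Y_1,\dots,Y_m)\mid(\mathbf X_1,\dots,\mathbf X_m)=\tilde{\mathbf x}\big],\qquad \tilde{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_m),$$

by

$$\frac{\sum_{\mathbf i}\varphi(Y_{i_1},\dots,Y_{i_m})\,K_{\mathbf x_1}(\mathbf X_{i_1})\cdots K_{\mathbf x_m}(\mathbf X_{i_m})}{\sum_{\mathbf i}K_{\mathbf x_1}(\mathbf X_{i_1})\cdots K_{\mathbf x_m}(\mathbf X_{i_m})}. \tag{1.1}$$

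Here $\mathbf i$ runs over tuples of distinct indices and $K_{\mathbf x}$ is a smoothing kernel located at $\mathbf x$. Conditional variances, conditional Kendall's tau and ranking probabilities are all estimated in this way.

In [23], Sen obtained uniform rates for (1.1). In [10], Dony and Mason proved consistency uniformly in the bandwidth. In [6], Chen and Kato gave Gaussian and bootstrap approximations for suprema of local $U$-processes. In [4], Bouzebda, Nezzal and Elhattab used Dirichlet, beta and Bernstein kernels in order to reach the boundary of a simplex or a cube. After optimizing the bandwidth, their uniform bound for the Dirichlet kernel [4, Corollary 3.5] is of order $n^{-1/(4md+2m+2)}$ up to logarithms. Minimax rates for Dirichlet kernel density estimators are studied in [3].

The closest optimality result concerns dyadic regression, where $m=2$. In [13], Graham, Niu and Powell showed that the minimax uniform rate under smoothness $\beta$ is $(\log n/n)^{\beta/(2\beta+d)}$. Their upper bound requires moments of order larger than two, a smooth design density and restrictions on the bandwidth. They do not identify the constant.

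Much more is known when $m=1$. Minimax linear estimators were constructed by Sacks and Ylvisaker [22]. Ibragimov and Khasminskii [18] and Donoho [7] described their risk by a modulus of continuity, and Fan [11] showed that local linear smoothing is asymptotically minimax among linear estimators. The exact uniform constant was found by Korostelev [19] and Donoho [8]. Bertin extended it to anisotropic classes [1] and to random design [2].

We know of no corresponding theory for $m\ge2$. In particular, it has not been known whether (1.1) inherits the optimality of ordinary $U$-statistics. We settle this under the kind of hypotheses used in [4], namely smoothness of $r$ and a moment bound on $\varphi$, with no other restriction on $\varphi$. There are three results.

1. For a linear functional of $r$, the whole array of tuples is worth, in the worst case, one fractional matching of the sample. This is an exact finite-sample identity for the minimax linear risk over any convex symmetric class (Theorem 3.1).
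2. We find the exact uniform minimax constant for all $m$, $d$ and $\beta$, on a closed convex polytope with a continuous positive design density. Only a conditional variance is required (Theorem 4.1 and Corollary 4.2).
3. Over pointwise smoothness classes with $\beta\le2$, the product form in (1.1) is inefficient at interior diagonal points for every $m\ge2$. When $m=2$ and $\beta=d=1$, its efficiency is at most $64/(9\pi^2)\approx0.72$ (Theorem 5.2).

Several tools come from earlier work. Comparing a $U$-statistic with averages over disjoint tuples goes back to Hoeffding [16]. Wang, Ramon and their coauthors [21, 25, 26] used fractional matchings to weight overlapping tuples with a common mean, and proved variance and concentration bounds for such weights. The underlying Hölder inequality is due to Finner [12]. We also use hardest one-dimensional subproblems [7, 18], the scheme of [8, 19] for the uniform norm, and Catoni's truncation [5], which was applied to $U$-statistics in [20]. The new step is to turn a solution of the covering problem dual to matching into a least favorable statistical model, for an arbitrary regression function. We then find the limit of this covering problem near ties and faces.

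Section 2 introduces the matching norm and the estimators. Sections 3, 4 and 5 contain the three results. Applications and examples are given in Sections 6 and 7, and Section 8 concludes. The proofs are in Appendix A, and the published results that they use are stated in Appendix B.

## 2. Preliminaries and estimation procedure

Let $\mathbf X_i\in\mathcal X\subset\mathbb R^d$, and let $Y_i$ take values in a standard Borel space. By Borel isomorphism, nothing changes if the responses are required to be real. Write $P_{\mathbf x}$ for the conditional law of $Y_i$, so that

$$r(\tilde{\mathbf x})=\int\varphi\,dP_{\mathbf x_1}\cdots dP_{\mathbf x_m}.$$

The Borel kernel $\varphi$ is known and need not be symmetric. Let $n\ge m$, let $I$ be the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$, and put

$$A_{\mathbf i}=\varphi(Y_{i_1},\dots,Y_{i_m}),\qquad \tilde{\mathbf X}_{\mathbf i}=(\mathbf X_{i_1},\dots,\mathbf X_{i_m}),\qquad \mathbf i\in I.$$

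For arrays indexed by $I$, set $\langle w,v\rangle=\sum_{\mathbf i}w_{\mathbf i}v_{\mathbf i}$. When a function $g$ on $\mathcal X^m$ is used as an array, it stands for $(g(\tilde{\mathbf X}_{\mathbf i}))_{\mathbf i\in I}$.

A *fractional matching* is an array $\pi\ge0$ such that $\sum_{\mathbf i\ni i}\pi_{\mathbf i}\le1$ for every index $i$. The indicator of a family of disjoint tuples is an example. Let $\Pi$ be the set of fractional matchings. The *matching norm* is defined by

$$\|v\|_\Pi^2=\max_{\pi\in\Pi}\sum_{\mathbf i}\pi_{\mathbf i}v_{\mathbf i}^2=\min\Big\{\sum_{i=1}^np_i:\ p\ge0,\ \ v_{\mathbf i}^2\le p_{i_1}+\dots+p_{i_m}\text{ for all }\mathbf i\Big\}. \tag{2.1}$$

The second equality is linear programming duality. A vector $p$ as in (2.1) is called a *cover* of $v$. By Lemma A.1, the dual norm satisfies

$$\|w\|_*^2=\min_{\pi\in\Pi}\sum_{\mathbf i}\frac{w_{\mathbf i}^2}{\pi_{\mathbf i}}, \tag{2.2}$$

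with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

A *linear estimator* has the form $\langle w,A\rangle$, where $w$ depends only on the design. It has *product weights* if $w_{\mathbf i}=w^{(1)}_{i_1}\cdots w^{(m)}_{i_m}$ for some real vectors $w^{(j)}$. This includes (1.1), with any kernels and bandwidths that do not depend on the responses.

We also use a truncated version. Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$. Take $w\ne0$, a minimizer $\pi$ in (2.2), a centering function $g_0$ and numbers $\zeta,\tau>0$. With $\lambda=\zeta/(\tau\|w\|_*)$, define

$$\widehat S=\langle w,g_0\rangle+\frac1\lambda\sum_{\mathbf i:\,\pi_{\mathbf i}>0}\pi_{\mathbf i}\,\psi\Big(\frac{\lambda w_{\mathbf i}}{\pi_{\mathbf i}}\big(A_{\mathbf i}-g_0(\tilde{\mathbf X}_{\mathbf i})\big)\Big). \tag{2.3}$$

If $w=0$, set $\widehat S=0$.

### 2.1. Conditions and comments

Fix a norm $\|\cdot\|$ on $\mathbb R^{dm}$ and positive numbers $\beta,L,M,\sigma$. Put $\ell=\lceil\beta\rceil-1$ and, using operator norms for derivatives,

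$$[g]_\beta=\sup_{\tilde{\mathbf x}\ne\tilde{\mathbf y}}\frac{\|\nabla^\ell g(\tilde{\mathbf x})-\nabla^\ell g(\tilde{\mathbf y})\|}{\|\tilde{\mathbf x}-\tilde{\mathbf y}\|^{\beta-\ell}}.$$

**(C.1)** For every $\tilde{\mathbf x}$, the variance of $\varphi$ under $P_{\mathbf x_1}\otimes\dots\otimes P_{\mathbf x_m}$ is at most $\sigma^2$.

**(C.2)** $\mathcal X$ is a compact convex polytope with nonempty interior, and $\mathbf X_1$ has a continuous positive density $f$ on $\mathcal X$.

**(C.3)** $r$ belongs to $\mathcal H=\{g:\mathcal X^m\to\mathbb R:\ [g]_\beta\le L,\ \|g\|_\infty\le M\}$.

**Comments:** Condition (C.1) replaces the moment of order $2+\gamma$ used in [4]. Condition (C.2) covers the simplex and the cube, and $f$ need not be known. No regularity of $\mathbf x\mapsto P_{\mathbf x}$ is assumed. Explicit constants will be given for the *maximum norm* $\|\tilde{\mathbf u}\|=\max_j|\mathbf u_j|$, where $|\cdot|$ is Euclidean.

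Under (C.2), we use the following notation. For $\mathbf z\in\mathcal X$, let $F(\mathbf z)$ be the smallest face containing $\mathbf z$, where $\mathcal X$ itself counts as a face. Let $\mathbb K(\mathbf z)$ be the tangent cone of $\mathcal X$ at $\mathbf z$, and let $V(\mathbf z)$ be the volume of its intersection with the unit ball. This volume depends only on $F=F(\mathbf z)$ and is also written $V_F$. For a tuple $\tilde{\mathbf z}$, the symbol $\sum_{\mathbf z}$ denotes a sum over its *distinct* entries, and $q(\mathbf z)$ is the multiplicity of the entry $\mathbf z$. Put

$$D(\tilde{\mathbf z})=\sum_{\mathbf z}\dim F(\mathbf z),\qquad \kappa(\tilde{\mathbf z})=\min_{\mathbf z}\frac{V(\mathbf z)f(\mathbf z)}{q(\mathbf z)}. \tag{2.4}$$

## 3. Finite-sample efficiency of conditional U-statistics

In this section the design is fixed and its points are distinct. Let $\mathcal F$ be a nonempty convex class of Borel functions on $\mathcal X^m$ with $\mathcal F=-\mathcal F$, and let $T$ be a linear functional. Let $\mathcal M_\varphi$ be the set of conditional laws for which $r\in\mathcal F$ and $\operatorname{Var}(A_{\mathbf i})\le\sigma^2$ for all $\mathbf i\in I$. Define

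$$\mathcal R(w)=\sup_\varphi\sup_{\mathcal M_\varphi}\mathbb E\big(\langle w,A\rangle-Tr\big)^2,\qquad \mathcal R_{\rm lin}=\inf_w\mathcal R(w),$$

$$\mathcal R_{\rm all}=\sup_\varphi\,\inf_{\widehat T}\,\sup_{\mathcal M_\varphi}\mathbb E\big(\widehat T-Tr\big)^2.$$

The estimators $\widehat T$ may use $\varphi$ and the individual responses. Write $B(w)=\sup_{g\in\mathcal F}|Tg-\langle w,g\rangle|$.

**Theorem 3.1.** *The following statements hold for all $n\ge m\ge1$.*

*(i) For every $w$, we have $\mathcal R(w)=B(w)^2+\sigma^2\|w\|_*^2$.*

*(ii) We have*

$$\mathcal R_{\rm lin}=\min_{\pi\in\Pi}\ \inf_w\Big\{B(w)^2+\sigma^2\sum_{\mathbf i}\frac{w_{\mathbf i}^2}{\pi_{\mathbf i}}\Big\}=\sup_{g\in\mathcal F}\frac{\sigma^2(Tg)^2}{\sigma^2+\|g\|_\Pi^2}. \tag{3.1}$$

*(iii) We have $\frac45\mathcal R_{\rm lin}\le\mathcal R_{\rm all}\le\mathcal R_{\rm lin}$. If $\mathcal F$ is a linear space, then $\mathcal R_{\rm all}=\mathcal R_{\rm lin}$.*

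**Remark 3.2.** The inner infimum in (3.1) is the minimax linear risk in an ordinary regression with *independent* observations of $r(\tilde{\mathbf X}_{\mathbf i})$ having variances $\sigma^2/\pi_{\mathbf i}$. Efficient estimation is therefore a problem of optimal design, in which each sampled unit has total weight at most one to share among the tuples containing it.

For the uniform norm we need deviation bounds. Put

$$\omega(\varepsilon)=\sup\{Tg:\ g\in\mathcal F,\ \|g\|_\Pi\le\varepsilon\}.$$

**Proposition 3.3.** *Let $\zeta,\tau>0$ and $\omega(\zeta\tau)<\infty$. There is $w$ with $B(w)+\zeta\tau\|w\|_*=\omega(\zeta\tau)$. With these weights, the estimator (2.3) satisfies*

$$\mathbb P\big(|\widehat S-Tr|>\omega(\zeta\tau)\big)\le2e^{-\zeta^2/2}$$

*for every $\varphi$ and every law in $\mathcal M_\varphi$ such that $\sigma^2+\|r-g_0\|_\infty^2\le\tau^2$.*

## 4. Uniform convergence with the exact constant

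We return to random design. Let $\mathcal P_\varphi$ be the set of laws with design density $f$ that satisfy (C.1) and (C.3). Set

$$h_n=\Big(\frac{2\sigma^2\log n}{(2\beta+d)L^2n}\Big)^{1/(2\beta+d)},\qquad \rho_n=Lh_n^\beta.$$

Let $\tilde{\mathbf z}\in\mathcal X^m$. A compactly supported function $G$ on $\mathbb K(\mathbf z_1)\times\dots\times\mathbb K(\mathbf z_m)$ is *admissible at* $\tilde{\mathbf z}$ if $[G]_\beta\le1$ and there are Borel functions $p_{\mathbf z}\ge0$, one for each distinct entry, such that

$$G(\tilde{\mathbf u})^2\le\sum_{j=1}^mp_{\mathbf z_j}(\mathbf u_j)\ \text{ for all }\tilde{\mathbf u},\qquad \sum_{\mathbf z}f(\mathbf z)\int_{\mathbb K(\mathbf z)}p_{\mathbf z}\le D(\tilde{\mathbf z}). \tag{4.1}$$

Let $\Omega$ be the supremum of $\|G\|_\infty$ over all $\tilde{\mathbf z}$ and all $G$ admissible at $\tilde{\mathbf z}$.

**Theorem 4.1.** *Assume (C.2), and let $m,d\ge1$ and $\beta>0$. Then $0<\Omega<\infty$, and the following statements hold.*

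*(i) There is an estimator $\widehat r_n$, computed from the design, the array $A$ and $(\mathcal X,\beta,L,M,\sigma)$, such that*

$$\limsup_{n\to\infty}\ \sup_\varphi\ \sup_{\mathcal P_\varphi}\ \rho_n^{-1}\,\mathbb E\|\widehat r_n-r\|_\infty\le\Omega.$$

*Under each of these laws, $\|\widehat r_n-r\|_\infty=O(\rho_n)$ almost surely.*

*(ii) There is a kernel $\varphi$, not depending on $n$, such that for every $\eta>0$,*

$$\lim_{n\to\infty}\ \inf_{\widehat r}\ \sup_{\mathcal P_\varphi}\ \mathbb P\big(\|\widehat r-r\|_\infty\ge(1-\eta)\Omega\rho_n\big)=1.$$

*Consequently $\sup_\varphi\inf_{\widehat r}\sup_{\mathcal P_\varphi}\mathbb E\|\widehat r-r\|_\infty\sim\Omega\rho_n$.*

The supremum norm is taken over all of $\mathcal X^m$, including its boundary and all diagonals.

**Corollary 4.2.** *Assume (C.2), let $0<\beta\le1$, and use the maximum norm. Then*

$$\Omega\rho_n=L^{d/(2\beta+d)}\Big(\frac{(\beta+d)\,\Gamma_m\,\sigma^2\log n}{\beta^2\,n}\Big)^{\beta/(2\beta+d)},$$

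*where, with $F$ ranging over the nonempty faces of $\mathcal X$,*

$$\Gamma_m=\max_{1\le q\le m}\ \max_F\ \frac{q\,\{\dim F+(m-q)d\}}{V_F\,\min_Ff}. \tag{4.2}$$

**Remark 4.3.** For $m=d=1$ and a uniform design on $[0,1]$, this is Korostelev's constant [19]. In general, the hardest tuples have $q$ arguments tied at a point of a face, with the other arguments free. Ties divide the available information by $q$, while free arguments increase the number of places where a large error can occur.

For $F=\mathcal X$, the largest numerator in (4.2) is $d\lfloor(m+1)^2/4\rfloor$, attained when about half of the arguments are tied. Vertices contribute nothing when $m=1$, but they can determine the constant when $m\ge2$.

## 5. Pointwise efficiency and product kernels

Fix $\tilde{\mathbf x}\in\mathcal X^m$ and $0<\beta\le2$, and use the maximum norm. If $\beta>1$, assume that all the $\mathbf x_j$ are interior points. As in [11, 22], let $\mathcal F$ consist of the Borel functions $g$ such that

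$$|g(\tilde{\mathbf y})-g(\tilde{\mathbf x})-\mathbf b\cdot(\tilde{\mathbf y}-\tilde{\mathbf x})|\le L\|\tilde{\mathbf y}-\tilde{\mathbf x}\|^\beta\quad\text{for all }\tilde{\mathbf y},$$

for some vector $\mathbf b$, with $\mathbf b=0$ if $\beta\le1$. Take $Tg=g(\tilde{\mathbf x})$. Risks are conditional on the design, as in Section 3. Put $\alpha=\beta/d$, $\kappa=\kappa(\tilde{\mathbf x})$, and

$$t_n^{2\beta+d}=\frac{(1+\alpha)(1+2\alpha)\sigma^2}{\alpha\kappa L^2n},\qquad \mathcal R_n^*=\frac{L^2t_n^{2\beta}}{1+2\alpha}.$$

The *matched nearest-neighbor estimator* is constructed as follows.

1. For each distinct entry $\mathbf z$ of $\tilde{\mathbf x}$, order the observations by their distance to $\mathbf z$. Cut this list into consecutive blocks of size $q(\mathbf z)$.
2. Form the tuple $\mathbf i_s$ by placing the $s$-th block in the positions $j$ with $\mathbf x_j=\mathbf z$. Put $\tilde{\mathbf u}_s=\tilde{\mathbf X}_{\mathbf i_s}-\tilde{\mathbf x}$.
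3. If $\beta\le1$, average the $A_{\mathbf i_s}$ with weights proportional to $(t_n^\beta-\|\tilde{\mathbf u}_s\|^\beta)_+$. If $\beta>1$, take the intercept of the least squares fit of $A_{\mathbf i_s}$ on $\tilde{\mathbf u}_s$ with these weights.

For large $n$, the tuples that receive positive weight are disjoint. Denote the resulting array of weights by $w^{\rm nn}$.

**Theorem 5.1.** *Assume (C.2). In the setting of this section, $\mathcal R_{\rm lin}/\mathcal R_n^*\to1$ and $\mathcal R(w^{\rm nn})/\mathcal R_n^*\to1$ in probability.*

Call $\tilde{\mathbf x}$ *balanced* if $V(\mathbf z)f(\mathbf z)/q(\mathbf z)$ is the same for all its entries. Every diagonal point is balanced. So is every tuple of distinct interior points under a uniform design.

**Theorem 5.2.** *Assume in addition that $m\ge2$ and that $\tilde{\mathbf x}$ is balanced. Then, almost surely,*

$$\liminf_{n\to\infty}\ \inf_{w\ \mathrm{product}}\ \frac{\mathcal R(w)}{\mathcal R_n^*}\ge\mathfrak e^{-2\alpha/(1+2\alpha)},\qquad \mathfrak e=\frac{2(1+\alpha)}{1+2\alpha}\Big(\frac{1+2\alpha/m}{1+2\alpha}\Big)^{1/\alpha}<1.$$

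*If $\beta=d$, one may also take $\mathfrak e=\frac49\big(\int_0^1\sqrt{1-y^m}\,dy\big)^{-2}$.*

**Remark 5.3.** The number $\mathfrak e$ bounds the efficiency in terms of sample size. Asymptotically, product weights with $n$ observations guarantee no more than the matched estimator with $\mathfrak en$ observations. The second formula gives $64/(9\pi^2)$ for $m=2$. The first tends to $2/e^2\approx0.27$ as $m$ and $d$ grow.

## 6. Applications

### 6.1. Dyadic regression

In the model of [13], one observes $A_{ij}=H(\mathbf X_i,\mathbf X_j,U_i,U_j,W_{ij})$. Here $H$ is unknown, the pairs $(\mathbf X_i,U_i)$ are i.i.d., and the pairs $(W_{ij},W_{ji})$, $i<j$, are i.i.d. and independent of them. The results of Sections 3–5 hold in this model with $m=2$, the suprema being taken over all $H$ and latent laws that meet the mean and variance conditions.

For the upper bounds, attach $(W_{ij},W_{ji})$ to the unit $\min(i,j)$. Our proofs only use that, given the design, $A_{ij}$ is a function of independent variables attached to $i$ and $j$. For the lower bounds, the arrays constructed in Appendix A have the stated form, and observing the array gives no more information than observing the responses. Theorem 4.1 thus supplies the exact constant for the rate found in [13], with the boundary included and under a variance bound only.

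### 6.2. Kendall rank correlation and discrimination

Kendall's kernel takes values in $[-1,1]$, so (C.1) holds with $\sigma=1$. For the indicator kernels of the discrimination problem in [4, Section 6.1], it holds with $\sigma=1/2$. Under (C.2) and (C.3), Theorem 4.1(i) gives the almost sure uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ on the closed simplex. For these particular kernels, $\Omega$ is an upper bound on the constant, and we do not claim that it is sharp.

## 7. Examples

**Example 7.1.** Let $\mathcal F$ be the constant functions, and let $T$ be their value. Then $\|1\|_\Pi^2=n/m$, so Theorem 3.1 gives $\mathcal R_{\rm all}=m\sigma^2/n$. The ordinary $U$-statistic attains this value. The inefficiency in Theorem 5.2 is therefore an effect of conditioning.

**Example 7.2.** Let $m=2$, let the $X_i$ have a density on $[0,1]$ with moments $\mu_k$, and consider estimating $\theta\in\mathbb R$ in $r(x_1,x_2)=\theta x_1x_2$. The cover $p_i=X_i^4/2$ and the matching of consecutive order statistics show that $\|x_1x_2\|_\Pi^2\sim n\mu_4/2$. Hence $\mathcal R_{\rm all}\sim2\sigma^2/(n\mu_4)$.

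Let $w$ be the weights of least squares on all pairs, and put $v_{ij}=(X_i+X_j)/2$. Then $\|v\|_\Pi^2\le\sum_iX_i^2/2$ and $\langle w,v\rangle\to\mu_1/\mu_2$. Therefore, almost surely,

$$\liminf\ \mathcal R(w)/\mathcal R_{\rm all}\ge\mu_1^2\mu_4/\mu_2^3.$$

This ratio is $1.35$ for the uniform design, and it is unbounded over designs.

**Example 7.3.** For the uniform design on $[0,1]$, formula (4.2) gives $\Gamma_m/\Gamma_1=1,2,4,8,12,18$ for $m=1,\dots,6$.

For the uniform design on the triangle $\{x_1,x_2\ge0,\ x_1+x_2\le1\}$, we have $\Gamma_1=1/\pi$ and $\Gamma_2=8/\pi$. The value of $\Gamma_2$ comes from the two acute vertices. The interior alone would give $2/\pi$.

## 8. Concluding remarks

The matching norm plays for conditional $U$-statistics the role that the Euclidean norm plays for ordinary regression. It determines the minimax linear risk in finite samples and the exact asymptotic risk in the uniform norm.

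Two limitations remain. First, the procedures use the smoothness parameters and the variance bound, and we have not treated adaptation. Second, a given kernel can be easier than the least favorable one. For instance, $\varphi=m^{-1/2}\sum_jy_j$ reduces the problem of Corollary 4.2 to the case $m=1$ with variance $m\sigma^2$, so $\Gamma_m$ is replaced by $m\Gamma_1$. By Example 7.3, this kernel is least favorable on the interval for $m=2$, but not for $m=3$. Exact constants for individual nonlinear kernels, such as Kendall's, are left open.

## A. Appendix-1

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, on $\varphi$ or on the conditional laws.

### A.1. Proofs of Section 3

**Lemma A.1.** *Identity (2.2) holds. Moreover, if the $Y_i$ are independent and $\operatorname{Var}(A_{\mathbf i})\le\sigma^2$ for all $\mathbf i$, then $\operatorname{Var}\langle w,A\rangle\le\sigma^2\|w\|_*^2$.*

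*Proof.* We have

$$\sum_{\mathbf i} w_{\mathbf i}^2/\pi_{\mathbf i}=\sup_v\Big\{2\langle w,v\rangle-\sum_{\mathbf i}\pi_{\mathbf i}v_{\mathbf i}^2\Big\}.$$

The expression in braces is concave in $v$ and affine in $\pi$, and $\Pi$ is compact and convex. By the minimax theorem, the minimum over $\pi$ equals $\sup_v\{2\langle w,v\rangle-\|v\|_\Pi^2\}=\|w\|_*^2$.

Write the Hoeffding decomposition as $A_{\mathbf i}-\mathbb EA_{\mathbf i}=\sum_UA_{\mathbf i,U}$, where $U$ runs over the nonempty sets of indices contained in $\mathbf i$. Components with different sets $U$ are orthogonal. Let $\pi$ attain (2.2). Since $\sum_{\mathbf i\supset U}\pi_{\mathbf i}\le1$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}\langle w,A\rangle=\sum_U\mathbb E\Big(\sum_{\mathbf i\supset U}w_{\mathbf i}A_{\mathbf i,U}\Big)^2\le\sum_U\sum_{\mathbf i\supset U}\frac{w_{\mathbf i}^2}{\pi_{\mathbf i}}\mathbb EA_{\mathbf i,U}^2\le\sigma^2\|w\|_*^2.\qquad\square$$

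The next construction turns a cover into a statistical model.

**Lemma A.2.** *Let $g$ be a Borel function on $\mathcal X^m$ and $p\ge0$ a Borel function on $\mathcal X$, with $g(\tilde{\mathbf x})=0$ whenever $\sum_jp(\mathbf x_j)=0$. Define*

$$\varphi_{g,p}\big((\mathbf x_1,\xi_1),\dots,(\mathbf x_m,\xi_m)\big)=g(\tilde{\mathbf x})\,\frac{\sum_j\sqrt{p(\mathbf x_j)}\,\xi_j}{\sum_jp(\mathbf x_j)}. \tag{A.1}$$

*Let $Y=(\mathbf X,\xi)$, where $\xi$ has conditional law $\mathcal N(\theta\sqrt{p(\mathbf X)},\sigma^2)$. Then:*

*(a) $r=\theta g$, and the conditional variance of the kernel is $\sigma^2g(\tilde{\mathbf x})^2/\sum_jp(\mathbf x_j)$.*

*(b) Given the design, if $\sum_ip(\mathbf X_i)>0$, the sample has a sufficient statistic for $\theta$ with law $\mathcal N\big(\theta,\sigma^2/\sum_ip(\mathbf X_i)\big)$.*

*Proof.* Part (a) follows from the conditional independence of the $\xi_j$. In part (b), the statistic is $\sum_i\sqrt{p(\mathbf X_i)}\,\xi_i/\sum_ip(\mathbf X_i)$. $\square$

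We also need a duality fact. Let $\mathcal K$ be a convex set of pairs $(g,v)$, each consisting of a function and an array. Suppose that the arrays $g-v$ fill a neighborhood of zero in $\mathbb R^I$. Then

$$\min_w\ \sup_{\mathcal K}\{Tg-\langle w,g-v\rangle\}=\sup\{Tg:\ (g,v)\in\mathcal K,\ g=v\text{ as arrays}\}. \tag{A.2}$$

The inequality $\ge$ is clear. If the right side is finite, the concave function $y\mapsto\sup\{Tg:(g,v)\in\mathcal K,\ g-v=y\}$ is finite at zero, which is an interior point of its domain. It has a supergradient $w$ there, and this $w$ gives equality.

*Proof of Theorem 3.1.* (i) The upper bound follows from Lemma A.1.

For the converse, choose $v$ with $\|v\|_\Pi=1$ and $\langle w,v\rangle=\|w\|_*$, and a cover $p$ of $v$ with $\sum_ip_i=1$. Since the design points are distinct, $v$ and $p$ can be regarded as functions, extended by zero. For $g\in\mathcal F$, use the kernel $g(\tilde{\mathbf x})+\varphi_{v,p}$ with $\theta=0$. Then $r=g$ and $\operatorname{Var}(A_{\mathbf i})\le\sigma^2$. The variable $Z=\sum_i\sqrt{p_i}\,\xi_i$ has variance $\sigma^2$, and $\operatorname{Cov}(A_{\mathbf i},Z)=\sigma^2v_{\mathbf i}$. By the Cauchy–Schwarz inequality,

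$$\operatorname{Var}\langle w,A\rangle\ge\sigma^2\langle w,v\rangle^2=\sigma^2\|w\|_*^2.$$

Taking the supremum over $g$ proves (i).

(ii) Apply (A.2) to the convex set

$$\mathcal K=\{(ag,\ b\sigma v):\ g\in\mathcal F,\ \|v\|_\Pi\le1,\ a,b\ge0,\ a^2+b^2\le1\}.$$

By (i) and the symmetry of $\mathcal F$, the left side of (A.2) is $\min_w\sqrt{\mathcal R(w)}$. On the right side the constraint is $a\|g\|_\Pi\le b\sigma$, so the largest possible $a$ is $\sigma/(\sigma^2+\|g\|_\Pi^2)^{1/2}$. Thus $\mathcal R_{\rm lin}$ is attained and equals the last term of (3.1). The middle expression follows from (i) and (2.2).

(iii) Clearly $\mathcal R_{\rm all}\le\mathcal R_{\rm lin}$. Given $g\in\mathcal F$ and $\eta>0$, choose a strictly positive cover of $g$ with sum $S\le\|g\|_\Pi^2+\eta$. Extend it by one outside the design. For $|\theta|\le1$, the laws of Lemma A.2 belong to $\mathcal M_{\varphi_{g,p}}$, and $Tr=\theta\,Tg$. Sufficiency and Lemma B.2 give

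$$\mathcal R_{\rm all}\ge\frac45\,\frac{\sigma^2(Tg)^2}{\sigma^2+S}.$$

Let $\eta\to0$ and use (3.1). If $\mathcal F$ is a linear space, then $\theta$ is unrestricted. The lower bound becomes $\sigma^2(Tg)^2/S$, which removes the factor $4/5$. $\square$

*Proof of Proposition 3.3.* The weights are given by (A.2) with $\mathcal K=\mathcal F\times\{v:\|v\|_\Pi\le\zeta\tau\}$. If $w=0$, there is nothing more to prove.

Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$, we have $e^{\pm\psi(y)}\le1\pm y+y^2/2$. Also $\mathbb E(A_{\mathbf i}-g_0(\tilde{\mathbf X}_{\mathbf i}))^2\le\tau^2$. Lemma B.1 and the inequality $1+y\le e^y$ yield

$$\mathbb E\exp\big\{\pm\lambda(\widehat S-\langle w,g_0\rangle)\big\}\le\exp\Big\{\pm\lambda\langle w,r-g_0\rangle+\frac{\lambda^2\tau^2}2\sum_{\mathbf i}\frac{w_{\mathbf i}^2}{\pi_{\mathbf i}}\Big\}.$$

The last term in the exponent equals $\zeta^2/2$. By Markov's inequality, $|\widehat S-\langle w,r\rangle|\le\zeta\tau\|w\|_*$ with probability at least $1-2e^{-\zeta^2/2}$. Finally, $|\langle w,r\rangle-Tr|\le B(w)$. $\square$

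### A.2. Proofs of Section 4

Write $h=h_n$. By definition,

$$n\rho_n^2h^d\sim2\sigma^2\log(1/h). \tag{A.3}$$

#### A.2.1. From discrete covers to continuous covers

**Lemma A.3.** *There are $\eta_0,C>0$ with the following property. Let $0<s\le1$ and $[g]_\beta\le L$. Suppose that $|g|\le KLs^\beta$ on an $\eta_0s$-dense subset of $\mathcal X^m$. Then*

$$\|\nabla^kg\|_\infty\le C(1+K)Ls^{\beta-k},\qquad 0\le k\le\ell.$$

*In particular, $|g(\tilde{\mathbf x})-g(\tilde{\mathbf y})|\le C(1+K)Ls^\beta(\|\tilde{\mathbf x}-\tilde{\mathbf y}\|/s)^{\beta\wedge1}$.*

*Proof.* Fix $\tilde{\mathbf x}$, and let $P$ be the Taylor polynomial of $g$ of degree $\ell$ at $\tilde{\mathbf x}$. By convexity, $\mathcal X^m$ contains a ball $\mathcal B$ of radius $cs$ within distance $Cs$ of $\tilde{\mathbf x}$. On this ball, $|g-P|\le CLs^\beta$.

Let $a$ be the maximum of $|P|$ on the concentric ball of half the radius. By scaling and the equivalence of norms on polynomials, $\|\nabla P\|\le Ca/s$ on $\mathcal B$ and $\|\nabla^kP(\tilde{\mathbf x})\|\le Cas^{-k}$. For small $\eta_0$, the first bound gives $a\le(K+C)Ls^\beta+a/2$. The second bound then gives the result. $\square$

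Taking $s=1$ and using the Arzelà–Ascoli theorem shows that $\mathcal H$ is compact in the uniform norm.

Partition $\mathbb R^d$ into cubes of side $h/\log n$, called *cells*. A cell is *inner* if it is contained in $\mathcal X$. Let $\mathcal E_n$ be the event that every inner cell $Q$ contains at least $(1-1/\log n)\,n\int_Qf$ design points. Since $nh^d$ grows at least as a positive power of $n$, Chernoff's bound gives $\mathbb P(\mathcal E_n^c)\le n^{-2}$ for large $n$.

**Lemma A.4.** *There is $C_1$ such that, for each fixed $\theta>0$ and all large $n$, the following holds on $\mathcal E_n$. If $g\in\mathcal H$ and $\|g\|_\Pi^2\le nL^2(\theta h)^{2\beta+d}$, then $\|\nabla^kg\|_\infty\le C_1L(\theta h)^{\beta-k}$ for $0\le k\le\ell$.*

*Proof.* Put $s=\theta h$ and let $p$ be a minimal cover of $g$. Fix a small $\eta_1>0$. On $\mathcal E_n$, for large $n$, every ball of radius $\eta_1s$ centered in $\mathcal X$ contains at least $cns^d$ design points, with $c$ independent of $\theta$. At least half of these points, and hence at least $m$ of them, have $p_i\le2L^2s^{2\beta}/c$.

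If $\eta_1$ is small enough, the observed tuples at which $g^2\le2mL^2s^{2\beta}/c$ are therefore $\eta_0s$-dense. Apply Lemma A.3. $\square$

The *stratum* of $\tilde{\mathbf z}$ is the set of $\tilde{\mathbf x}$ such that $\mathbf x_j\in F(\mathbf z_j)$ for all $j$, and $\mathbf x_j=\mathbf x_k$ whenever $\mathbf z_j=\mathbf z_k$. It is a polytope of dimension $D(\tilde{\mathbf z})$, and there are finitely many strata. Let $D_n(\tilde{\mathbf x})$ be the least dimension of a stratum within distance $h\log n$ of $\tilde{\mathbf x}$.

**Lemma A.5.** *Let $\gamma_n\to0$. Consider any designs in $\mathcal E_n$, points $\tilde{\mathbf x}_n\in\mathcal X^m$ and functions $g_n\in\mathcal H$ with*

$$\|g_n\|_\Pi^2\le n\rho_n^2h^d\,\{D_n(\tilde{\mathbf x}_n)+\gamma_n\}.$$

*Then $\limsup|g_n(\tilde{\mathbf x}_n)|/\rho_n\le\Omega$.*

*Proof.* **Step 1: the local geometry.** Start from a subsequence realizing the upper limit. Pass to a further subsequence along which $\tilde{\mathbf x}_n$ converges, and along which the following ratios converge in $[0,\infty]$: all $|\mathbf x_{n,j}-\mathbf x_{n,k}|/h$, and the distances, divided by $h$, from each $\mathbf x_{n,j}$ to each facet hyperplane. Put $j$ and $k$ in the same cluster if the first limit is finite.

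For a given cluster, consider the facet hyperplanes at distance $O(h)$. They all contain the limit point of the cluster, so they cut out a nonempty face. If there are none, this face is $\mathcal X$. By Lemma B.3, the face contains a point $\mathbf z$, depending on $n$, at distance $O(h)$ from the cluster.

All other facet hyperplanes are at distance much larger than $h$ from $\mathbf z$. Thus $F(\mathbf z)$ and $\mathbb K(\mathbf z)$ do not depend on $n$ for large $n$, and $(\mathcal X-\mathbf z)/h$ eventually coincides with $\mathbb K(\mathbf z)$ on any fixed ball.

Replace each entry of $\tilde{\mathbf x}_n$ by the point chosen for its cluster, and call the result $\tilde{\mathbf z}_n$. Its distinct entries are at mutual distances much larger than $h$. We have $\tilde{\mathbf x}_n=\tilde{\mathbf z}_n+h\tilde{\mathbf u}_n$ with $\tilde{\mathbf u}_n$ bounded. For large $n$, the number $D=D(\tilde{\mathbf z}_n)$ is constant and $D_n(\tilde{\mathbf x}_n)\le D$.

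If $D=0$, Lemma A.4 applies with every $\theta>0$, so $\|g_n\|_\infty=o(\rho_n)$. From now on, let $D\ge1$.

**Step 2: localization.** Put $G_n(\tilde{\mathbf u})=g_n(\tilde{\mathbf z}_n+h\tilde{\mathbf u})/\rho_n$. Then $[G_n]_\beta\le1$. By Lemma A.4 with a large fixed $\theta$, the function $G_n$ and its derivatives up to order $\ell$ are bounded by a constant $K$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one near zero and supported in $\{\max_j|\mathbf u_j|\le1\}$. Put $\chi_R=\chi(\cdot/R)$ for $R\ge1$. Then

$$[G_n\chi_R]_\beta\le1+CR^{-(\beta-\ell)}. \tag{A.4}$$

Indeed, in Leibniz's formula the term $\chi_R\nabla^\ell G_n$ has Hölder seminorm of order $\beta-\ell$ at most $1+CR^{-(\beta-\ell)}$. The other terms are bounded by $C/R$ and have Lipschitz constant at most $C/R$.

For fixed $R$ and large $n$, we may regard $G_n\chi_R$ as a compactly supported function on the product of the tangent cones. By convexity, (A.4) remains true there.

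**Step 3: a continuous cover.** Let $p$ be a minimal cover of $g_n$. By Step 2, the oscillation of $g_n^2/\rho_n^2$ on any product of inner cells is at most some $\delta_n\to0$. For each distinct entry $\mathbf z$ of $\tilde{\mathbf z}_n$, define $p_{\mathbf z}$ on $\mathbb K(\mathbf z)$ as follows.

- If $|\mathbf u|>R$, put $p_{\mathbf z}(\mathbf u)=0$.
- If $|\mathbf u|\le R$ and $\mathbf z+h\mathbf u$ lies in an inner cell $Q$, put $p_{\mathbf z}(\mathbf u)=\delta_n+p_Q/\rho_n^2$. Here $p_Q$ is the $m$-th smallest $p_i$ among the design points in $Q$.
- In the remaining case, put $p_{\mathbf z}(\mathbf u)=K^2$.

These functions satisfy the first inequality in (4.1) for $G_n\chi_R$. This is clear if some coordinate falls under the first or third case. Otherwise, choose distinct indices $i_1,\dots,i_m$ in the corresponding cells, each among the $m$ smallest in its cell, and use the covering inequality for this tuple.

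The third case occurs on a set of volume $o(1)$. If an inner cell $Q$ from the second case contains $N_Q$ design points, then

$$p_Q\le\frac{\sum_{i:\,\mathbf X_i\in Q}p_i}{N_Q-m},\qquad N_Q-m\ge(1-o(1))\,nf(\mathbf z)\,(h/\log n)^d.$$

The cells used for different entries $\mathbf z$ are disjoint. Hence

$$\sum_{\mathbf z}f(\mathbf z)\int p_{\mathbf z}\le(1+o(1))\frac{\sum_ip_i}{n\rho_n^2h^d}+o(1)\le D+o(1).$$

Fix $\eta>0$. For large $R$, and then for large $n$, the function $G_n\chi_R/(1+\eta)$ is admissible at $\tilde{\mathbf z}_n$ and $\chi_R(\tilde{\mathbf u}_n)=1$. Thus $|g_n(\tilde{\mathbf x}_n)|/\rho_n\le(1+\eta)\Omega$. $\square$

#### A.2.2. The upper bound

*Proof of Theorem 4.1(i).* Let $\mathcal G_n$ be a maximal $(h/\log n)$-separated subset of $\mathcal X^m$. Comparing volumes gives, for $0\le D\le dm$,

$$\#\{\tilde{\mathbf c}\in\mathcal G_n:\ D_n(\tilde{\mathbf c})=D\}\le Ch^{-D}(\log n)^{2dm}. \tag{A.5}$$

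Write $\omega_{\tilde{\mathbf c}}$ for the modulus with $\mathcal F=\mathcal H$ and $Tg=g(\tilde{\mathbf c})$. The weights of Proposition 3.3 minimize a criterion that is jointly continuous in the weights and the design, and coercive in the weights. They can therefore be chosen measurably. We argue conditionally on a design in $\mathcal E_n$. All bounds are uniform over these designs, over $\varphi$ and over $\mathcal P_\varphi$.

**From the grid to the polytope.** Suppose that we have estimates on $\mathcal G_n$ and a tolerance $\varepsilon=O(\rho_n)$. Let $\mathcal C$ be the set of $g\in\mathcal H$ that are within $\varepsilon$ of all these estimates. Define the *midrange* as $\frac12(\sup_{\mathcal C}g+\inf_{\mathcal C}g)$ pointwise, or as zero if $\mathcal C$ is empty.

If $g,g'\in\mathcal C$, then $(g-g')/2$ belongs to $\mathcal H$ and is at most $\varepsilon$ in absolute value on the grid. By Lemma A.3, it is at most $\varepsilon+o(\rho_n)$ everywhere. So, if $r\in\mathcal C$, the midrange has uniform error at most $\varepsilon+o(\rho_n)$.

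**A pilot estimator.** Apply Proposition 3.3 at every grid point, with $g_0=0$, $\tau^2=\sigma^2+M^2$ and $\zeta^2=2\log(2n^2\,\#\mathcal G_n)$. Use the tolerance $\varepsilon_0=\max_{\tilde{\mathbf c}}\omega_{\tilde{\mathbf c}}(\zeta\tau)$, which is $O(\rho_n)$ by (A.3) and Lemma A.4. For large $n$, with probability at least $1-n^{-2}$, the midrange $\bar r_n$ satisfies

$$\|\bar r_n-r\|_\infty\le\bar\varepsilon:=\varepsilon_0+\rho_n=O(\rho_n). \tag{A.6}$$

**The final estimator.** By compactness, $\mathcal H$ has $\nu_n$-nets with at most $\log n$ elements, where $\nu_n\to0$. Let $\widehat g_0$ be a net element nearest to $\bar r_n$. On the event (A.6), we have $\|\widehat g_0-r\|_\infty\le\nu_n+2\bar\varepsilon$.

At each grid point, compute (2.3) with the weights of Proposition 3.3 and

$$g_0=\widehat g_0,\qquad \tau^2=\sigma^2+(\nu_n+2\bar\varepsilon)^2,\qquad \zeta_{\tilde{\mathbf c}}^2=2D_n(\tilde{\mathbf c})\log(1/h)+\sqrt{\log n}.$$

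The weights depend only on the design. By (A.3) and Lemma A.5, the tolerance $\varepsilon_1=\max_{\tilde{\mathbf c}}\omega_{\tilde{\mathbf c}}(\zeta_{\tilde{\mathbf c}}\tau)$ is at most $(\Omega+o(1))\rho_n$. It is also $O(\rho_n)$ by Lemma A.4.

To account for the randomness of $\widehat g_0$, take a union bound over all net elements within $\nu_n+2\bar\varepsilon$ of $r$. By (A.5), the probability that (A.6) holds and some grid error exceeds $\varepsilon_1$ is at most

$$2\log n\sum_{\tilde{\mathbf c}\in\mathcal G_n}e^{-\zeta_{\tilde{\mathbf c}}^2/2}\le C(\log n)^{2dm+1}e^{-\sqrt{\log n}/2}\longrightarrow0.$$

Let $\widehat r_n$ be the resulting midrange, clipped to $[\bar r_n-\bar\varepsilon,\bar r_n+\bar\varepsilon]$. On the event (A.6), clipping does not increase the error, and the error is at most $2\bar\varepsilon$. In every case $|\widehat r_n|\le M$. Including the event $\mathcal E_n^c$, we obtain

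$$\mathbb E\|\widehat r_n-r\|_\infty\le(\Omega+o(1))\rho_n+o(1)\,O(\rho_n)+4Mn^{-2}.$$

The almost sure statement follows from (A.6) and the Borel–Cantelli lemma. $\square$

#### A.2.3. The lower bound

*Proof of Theorem 4.1(ii).* A small multiple of a smooth bump is admissible at an interior tuple, so $\Omega>0$.

Fix a nonzero $G$ that is admissible at some $\tilde{\mathbf z}$, and let $|G|$ be largest at $\tilde{\mathbf u}_0$. We have $D=D(\tilde{\mathbf z})\ge1$, since otherwise (4.1) and continuity force $G=0$. We may assume that the $p_{\mathbf z}$ are bounded and have bounded support: cap them at $\|G\|_\infty^2$ and set them to zero outside a large ball. Fix $\gamma\in(0,1)$.

Choose a small closed neighborhood of $\tilde{\mathbf z}$ in its stratum, on which the ties and the faces of the entries do not change. Take it so small that $f\le f(\mathbf z_j)/(1-\gamma)$ on a neighborhood of its $j$-th projection, for every $j$. For a large constant $C_2$, it contains a $C_2h$-separated set of $N\asymp h^{-D}$ points $\tilde{\mathbf c}$. Define

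$$g_{\tilde{\mathbf c}}(\tilde{\mathbf x})=(1-\gamma)\rho_n\,G\Big(\frac{\tilde{\mathbf x}-\tilde{\mathbf c}}h\Big),\qquad p_{\tilde{\mathbf c}}(\mathbf x)=(1-\gamma)^2\rho_n^2\sum_{\mathbf z}p_{\mathbf z}\Big(\frac{\mathbf x-\mathbf c_{\mathbf z}}h\Big),$$

where $\mathbf c_{\mathbf z}$ is the entry of $\tilde{\mathbf c}$ corresponding to $\mathbf z$. These functions are defined on $\mathcal X^m$ and on $\mathcal X$, because $\mathcal X-\mathbf c_{\mathbf z}\subset\mathbb K(\mathbf z)$. They satisfy $g_{\tilde{\mathbf c}}(\tilde{\mathbf x})^2\le\sum_jp_{\tilde{\mathbf c}}(\mathbf x_j)$.

If $C_2$ and $n$ are large, the $g_{\tilde{\mathbf c}}$ have disjoint supports, and $\sum_{\tilde{\mathbf c}}\theta_{\tilde{\mathbf c}}g_{\tilde{\mathbf c}}\in\mathcal H$ for all signs $\theta_{\tilde{\mathbf c}}$. Only pairs of points in different supports need checking. For such pairs the $\ell$-th derivatives differ by at most $CLh^{\beta-\ell}$, while the distance is at least $C_2h/2$.

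Let $Y=(\mathbf X,(\xi_{\tilde{\mathbf c}})_{\tilde{\mathbf c}})$, where the coordinates $\xi_{\tilde{\mathbf c}}$ are conditionally independent with laws $\mathcal N(\theta_{\tilde{\mathbf c}}\sqrt{p_{\tilde{\mathbf c}}(\mathbf X)},\sigma^2)$. Let $\varphi$ be the sum over $\tilde{\mathbf c}$ of the kernels (A.1) for $(g_{\tilde{\mathbf c}},p_{\tilde{\mathbf c}})$, each applied to its own coordinate. This kernel does not depend on the signs. At any $\tilde{\mathbf x}$, at most one term of the sum is nonzero. By Lemma A.2, all these laws belong to $\mathcal P_\varphi$, with $r=\sum\theta_{\tilde{\mathbf c}}g_{\tilde{\mathbf c}}$.

Put $s_{\tilde{\mathbf c}}^2=\sigma^{-2}\sum_ip_{\tilde{\mathbf c}}(\mathbf X_i)$. Its mean is at most $(1-\gamma)Dn\rho_n^2h^d/\sigma^2$, and its summands are at most $C\rho_n^2$. By Chernoff's bound and (A.3), with probability at least $1-Ne^{-cnh^d}$,

$$\max_{\tilde{\mathbf c}}s_{\tilde{\mathbf c}}^2\le(2-\gamma)D\log(1/h). \tag{A.7}$$

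Give the signs independent uniform priors. Conditionally on the design, the $N$ Gaussian experiments are independent. The largest possible probability of recovering all the signs is therefore $\prod_{\tilde{\mathbf c}}\Phi(s_{\tilde{\mathbf c}})$, where $\Phi$ is the standard normal distribution function. On the event (A.7), this is at most

$$\exp\big\{-Nh^{D(1-\gamma/2)+o(1)}\big\}\longrightarrow0.$$

The points $\tilde{\mathbf c}+h\tilde{\mathbf u}_0$ lie in $\mathcal X^m$ for large $n$. An estimator with uniform error below $(1-\gamma)\|G\|_\infty\rho_n$ recovers every sign from its values at these points. Hence, for the kernel just constructed,

$$\inf_{\widehat r}\ \sup_{\mathcal P_\varphi}\ \mathbb P\big(\|\widehat r-r\|_\infty\ge(1-\gamma)\|G\|_\infty\rho_n\big)\longrightarrow1.$$

The constant in (A.6) does not depend on $\varphi$, so comparison with (A.6) shows that $\Omega<\infty$.

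Finally, choose sequences with $\|G\|_\infty\to\Omega$ and $\gamma\to0$, and run through them slowly enough as $n\to\infty$. This gives kernels $\varphi_n$ for which the assertion holds. To obtain one kernel, adjoin a deterministic integer label to each response, and apply $\varphi_n$ when all the labels equal $n$. Set the kernel to zero otherwise. The resulting response space is a countable union of Euclidean spaces, and hence standard Borel. $\square$

#### A.2.4. Evaluation of the constant

*Proof of Corollary 4.2.* For $a>0$,

$$\int_0^\infty(a-t^\beta)_+^2\,d(t^d)=Ja^{2+d/\beta},\qquad J=\frac{2\beta^2}{(\beta+d)(2\beta+d)}. \tag{A.8}$$

Let $G$ be admissible at $\tilde{\mathbf z}$, with $|G(\tilde{\mathbf u})|=a$. Let $\Theta_j$ be uniform on the unit vectors of $\mathbb K(\mathbf z_j)$. The points $\mathbf u_j+t\Theta_j$ remain in these convex cones, so the Hölder condition and (4.1) give

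$$(a-t^\beta)_+^2\le\sum_j\mathbb E\,p_{\mathbf z_j}(\mathbf u_j+t\Theta_j).$$

Integrating in polar coordinates,

$$Ja^{2+d/\beta}\le\sum_{\mathbf z}\frac{q(\mathbf z)}{V(\mathbf z)}\int_{\mathbb K(\mathbf z)}p_{\mathbf z}\le\frac{D(\tilde{\mathbf z})}{\kappa(\tilde{\mathbf z})}.$$

This bound is attained by $G(\tilde{\mathbf u})=(a-\|\tilde{\mathbf u}\|^\beta)_+$. Indeed, choose an entry $\mathbf z$ that attains the minimum in (2.4), take $p_{\mathbf z}(\mathbf u)=(a-|\mathbf u|^\beta)_+^2/q(\mathbf z)$, and set the other covering functions to zero. Thus

$$J\Omega^{2+d/\beta}=\sup_{\tilde{\mathbf z}}D(\tilde{\mathbf z})/\kappa(\tilde{\mathbf z}).$$

If an entry has multiplicity $q$ and smallest face $F$, then $D(\tilde{\mathbf z})\le\dim F+(m-q)d$. Equality holds when the other entries are distinct interior points. By the continuity of $f$, the supremum is $\Gamma_m$. Substituting the definition of $\rho_n$ completes the proof. $\square$

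### A.3. Proofs of Section 5

Write $t=t_n$. By Chernoff's bound, the Borel–Cantelli lemma and monotonicity, almost surely, for each entry $\mathbf z$ of $\tilde{\mathbf x}$,

$$\frac{\#\{i:|\mathbf X_i-\mathbf z|\le ut\}}{nt^d}\longrightarrow V(\mathbf z)f(\mathbf z)u^d \tag{A.9}$$

locally uniformly in $u\ge0$.

The bias $B(w)$ is finite only if $w$ reproduces the constants, and also the linear functions when $\beta>1$. In that case

$$B(w)=L\sum_{\mathbf i}|w_{\mathbf i}|\,\|\tilde{\mathbf X}_{\mathbf i}-\tilde{\mathbf x}\|^\beta, \tag{A.10}$$

because the signs of the remainders at the observed tuples can be chosen freely.

*Proof of Theorem 5.1.* For the lower bound, take $g(\tilde{\mathbf y})=L(t^\beta-\|\tilde{\mathbf y}-\tilde{\mathbf x}\|^\beta)_+$. If $\mathbf z$ attains the minimum defining $\kappa$, then $p_i=L^2(t^\beta-|\mathbf X_i-\mathbf z|^\beta)_+^2/q(\mathbf z)$ is a cover of $g$. By (A.8) and (A.9),

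$$\sum_ip_i\sim n\kappa L^2Jt^{2\beta+d}=2\alpha\sigma^2.$$

Formula (3.1) gives $\mathcal R_{\rm lin}\ge(1-o(1))\mathcal R_n^*$.

For the upper bound, put $k=n\kappa t^d$. By (A.9), $\|\tilde{\mathbf u}_s\|/t=(s/k)^{1/d}+o(1)$ uniformly for $s\le2k$. Let $W_s$ be the weights $(t^\beta-\|\tilde{\mathbf u}_s\|^\beta)_+$, normalized to have sum one. Riemann sums give

$$\sum_sW_s\|\tilde{\mathbf u}_s\|^\beta\sim\frac{t^\beta}{1+2\alpha},\qquad \sum_sW_s^2\sim\frac{2(1+\alpha)}{(1+2\alpha)k}. \tag{A.11}$$

If $\beta\le1$, then $w^{\rm nn}_{\mathbf i_s}=W_s$.

If $\beta>1$, let $\mathbf a$ and $\Sigma$ be the mean and covariance matrix of $\tilde{\mathbf u}_s/t$ under the weights $W_s$. Then

$$w^{\rm nn}_{\mathbf i_s}=W_s\big\{1-\mathbf a^\top\Sigma^{-1}(\tilde{\mathbf u}_s/t-\mathbf a)\big\}.$$

Condition on which observations lie in each ball of radius $t$, and on their distances to its center. This determines the tuples and the $W_s$. The directions of these observations are then independent. By the continuity of $f$, they have densities $1+o(1)$ with respect to the uniform law on the sphere.

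By Chebyshev's inequality and (A.9), $\mathbf a\to0$ and $\Sigma$ tends to a positive diagonal matrix, both in probability. Hence $w^{\rm nn}_{\mathbf i_s}=W_s(1+o_{\mathbb P}(1))$ uniformly in $s$, and these weights reproduce linear functions exactly.

In both cases the tuples are disjoint, so $\|w^{\rm nn}\|_*^2\le\sum_s(w^{\rm nn}_{\mathbf i_s})^2$ by (2.2). Combining Theorem 3.1(i), (A.10) and (A.11),

$$\mathcal R(w^{\rm nn})\le(1+o_{\mathbb P}(1))\,L^2t^{2\beta}\Big\{\frac1{(1+2\alpha)^2}+\frac{2\alpha}{(1+2\alpha)^2}\Big\}=(1+o_{\mathbb P}(1))\mathcal R_n^*.\qquad\square$$

*Proof of Theorem 5.2.* Fix a design sequence satisfying (A.9). Consider product weights $w$ along a subsequence on which $\mathcal R(w)/\mathcal R_n^*$ has a finite limit. Then $\sum w_{\mathbf i}=1$. Let $Q$ be the probability measure on $I$ proportional to $|w_{\mathbf i}|$. Since $\sum|w_{\mathbf i}|\ge1$, formulas (2.2) and (A.10) give

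$$\|w\|_*\ge\|Q\|_*,\qquad B(w)\ge L\,\mathbb E_Q\|\tilde{\mathbf X}_{\mathbf i}-\tilde{\mathbf x}\|^\beta.$$

Fix $\eta>0$, and define $v$ and $s$ by

$$v^2=\max\{\|Q\|_*^2,\ \eta\mathcal R_n^*/\sigma^2\},\qquad n\kappa s^dv^2=1.$$

Then $v\to0$ and $s\asymp t$. Put

$$y_j=(|\mathbf X_{i_j}-\mathbf x_j|/s)^d,\qquad H_n(y)=\frac1m\sum_jQ(y_j\le y).$$

**Step 1: the coordinates are asymptotically independent under $Q$.** Let $\bar w^{(j)}$ be the probability vector proportional to $|w^{(j)}|$. Then $Q$ is the product of these vectors, conditioned on the indices being distinct.

The array $\mathbf 1\{i\in\mathbf i\}$ has matching norm at most one, so $Q(i\in\mathbf i)\le v$. On the other hand, condition on all coordinates except the $j$-th. Either $i$ is already among them, or $i_j=i$ with probability at least $\bar w^{(j)}_i$. Therefore $\bar w_i^{(j)}\le Q(i\in\mathbf i)\le v$.

Under the product measure, a repeated index thus has probability at most $\binom m2v$. This also bounds the total variation distance between that measure and $Q$. By the inequality of arithmetic and geometric means,

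$$Q(\max_jy_j\le y)\le H_n(y)^m+o(1). \tag{A.12}$$

**Step 2: a constraint on the limit of $H_n$.** Let $\chi\ge0$ be continuous with compact support in $[0,\infty)$. The array $m^{-1}\sum_j\chi(y_j)$ is covered by

$$p_i=\frac1m\sum_{\mathbf z}\chi\big((|\mathbf X_i-\mathbf z|/s)^d\big)^2.$$

By (A.9) and balance, $v^2\sum_ip_i\to\int\chi^2$. Duality of the norms gives

$$\limsup\int\chi\,dH_n\le\|\chi\|_2.$$

Along a further subsequence, $H_n$ therefore converges pointwise to an absolutely continuous nondecreasing function $H\le1$, with $H(0)=0$ and $\int(H')^2\le1$.

**Step 3: the bias.** By (A.12) and Fatou's lemma,

$$\liminf\frac{B(w)}{Ls^\beta}\ge\int_0^\infty(1-H(y)^m)\,\alpha y^{\alpha-1}\,dy.$$

Since $H(y)\le\sqrt y$, the integral is at least $b=m/(m+2\alpha)$.

If $\alpha=1$, it is also at least $b=\big(\int_0^1\sqrt{1-y^m}\,dy\big)^2$. Indeed, the integral is infinite unless $H(\infty)=1$. In that case, apply the Cauchy–Schwarz inequality to $\int\sqrt{1-H^m}\,H'$.

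**Step 4: conclusion.** With either value of $b$,

$$\mathcal R(w)\ge(1-o(1))\min_{u>0}\big\{b^2L^2(n\kappa u)^{-2\alpha}+\sigma^2u\big\}-\eta\mathcal R_n^*.$$

The minimum equals $(b/b_*)^{2/(1+2\alpha)}\mathcal R_n^*$, where

$$b_*=\frac1{1+2\alpha}\Big(\frac{2(1+\alpha)}{1+2\alpha}\Big)^\alpha.$$

Letting $\eta\to0$ proves the bound with $\mathfrak e=(b_*/b)^{1/\alpha}$, which gives both stated formulas.

The first formula decreases in $m$. At $m=2$ it equals $2(1+a)^{-1/a}$, with $a=\alpha/(1+\alpha)<1$. Since $(1+a)^{1/a}>2$ for $0<a<1$, we have $\mathfrak e<1$. $\square$

## B. Appendix-2

The following published results were used above.

**Lemma B.1** (Finner [12]). *Let $Y_1,\dots,Y_n$ be independent, and let $\pi\in\Pi$. For each $\mathbf i$, let $Z_{\mathbf i}\ge0$ be an integrable function of $(Y_{i_1},\dots,Y_{i_m})$. Then*

$$\mathbb E\prod_{\mathbf i}Z_{\mathbf i}^{\pi_{\mathbf i}}\le\prod_{\mathbf i}(\mathbb EZ_{\mathbf i})^{\pi_{\mathbf i}}.$$

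**Lemma B.2** (Donoho, Liu and MacGibbon [9]). *If $Z\sim\mathcal N(\theta,s^2)$ with $s>0$, then*

$$\inf_{\widehat\theta}\ \sup_{|\theta|\le1}\ \mathbb E\big(\widehat\theta(Z)-\theta\big)^2\ge\frac45\,\frac{s^2}{1+s^2}.$$

*If $\theta$ is unrestricted, the minimax risk is $s^2$.*

**Lemma B.3** (Hoffman [17]). *Let $\mathcal X$ be a convex polytope, and let $E_1,\dots,E_k$ be hyperplanes such that $F=\mathcal X\cap E_1\cap\dots\cap E_k$ is nonempty. There is $C$ such that*

$$\operatorname{dist}(\mathbf x,F)\le C\max_j\operatorname{dist}(\mathbf x,E_j)\qquad\text{for all }\mathbf x\in\mathcal X.$$
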